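\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\df}{\,\mathrm{d}}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\op}{\mathcal{L}}

\title{A Riccati Proof of the Feng--Volkmer--Zhang--Zhu Criteria\\ for Optimal Dividend Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the maximization of expected discounted dividends in a compound Poisson risk model with a surplus-dependent growth rate $g$, assumed positive, Lipschitz and twice continuously differentiable. Let claims be exponential with parameter $\alpha$, let $\delta$ be the discount rate, and suppose that $\sup(g''+\alpha g')<\alpha\delta$. Feng, Volkmer, Zhang and Zhu showed that a barrier strategy is then optimal. Under one more inequality, they showed that a threshold strategy is optimal when the dividend rate is capped below $\inf g$. We give a short, self-contained proof of both results, with their formulas, and dispense with the extra inequality. The two optimal levels are the points at which one solution of a scalar Riccati equation overtakes two curves, so a single crossing lemma settles both problems. We also derive the HJB equation of the capped problem for general claims by shooting, without dynamic programming.
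\end{abstract}

\section{Introduction}

Since \citet{DeFi}, a dividend policy has usually been judged by the expected present value of its payments before ruin. In the restricted version of the problem the payment rate has a ceiling. The natural candidate is then a threshold strategy, which pays at the ceiling above some level and pays nothing below it. Its optimality for compound Poisson models with exponential claims was proved by \citet{GS} and, with interest, by \citet{FW}. See \citet{KLP} for a class of L\'evy models and \citet{GMRR} for a class of diffusions.

In the unrestricted version lump sums are allowed, and the candidate is a barrier strategy. Its optimality is typically deduced from the shape of an increasing eigenfunction of the generator. This was done for diffusions by \citet{SLG}, for L\'evy processes by \citet{Loeffen}, and for surplus-dependent premiums by \citet{MP}. Recently, \citet{Saarinen} characterized barrier optimality for diffusions, and \citet{Miao} treated renewal models with a constant premium rate.

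\citet{FVZZ}, hereafter FVZZ, studied both versions in the piecewise-deterministic compound Poisson (PDCP) model. Their main results, Theorems 2.5 and 3.7, solve both problems for exponential claims under explicit inequalities on the growth rate. Their argument first obtains the Hamilton--Jacobi--Bellman (HJB) equation from dynamic programming and an analysis of Dini derivatives. It then determines the shapes of two functions $\psi_1,\psi_2$ in three lemmas, using a third-order equation, a growth estimate and an existence theorem from \citet{Hartman}. We know of no other proof of these criteria.

This paper contributes the following.
\begin{enumerate}
\item We prove both criteria in full (Theorems \ref{thm-threshold} and \ref{thm-barrier}). We construct the ratios $\psi_i/\psi_i'$ first, from a Riccati equation, and recover $\psi_i$ by integration. The required signs of $\psi_i,\psi_i',\psi_i''$, and both optimal levels, then follow from one observation: the slope field equals $1$ along two curves whose own slopes are less than $1$. The only probabilistic step is a verification lemma, which we prove.

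\item The argument gives slightly more under the same assumptions on the claims and on $g''+\alpha g'$. The threshold theorem needs no extra inequality at the origin. The equation for the threshold has at most one root on the whole half-line, whereas the uniqueness argument of FVZZ covers the interval below the barrier. Finiteness of the value function need not be assumed.

\item For general claims, we obtain the HJB equation of the restricted problem by a short shooting argument (Proposition \ref{prop-hjb}). The main theorems do not depend on it.
\end{enumerate}

The candidate value functions and the use of the operator $\mathrm{d}/\mathrm{d}x+\alpha$ are taken from FVZZ. The ratios $\psi_i/\psi_i'$ also occur there, in the smooth-fit equation, and their derivatives are compared with $1$ in the uniqueness argument. What we add is to use them to construct $\psi_1,\psi_2$ and to determine their shapes. The tools for this are classical: the Riccati substitution \citep[Chapter XI]{Hartman} and the trapping of a solution in an ``antifunnel'' \citep{HW}. The shooting argument is an elementary case of Wa\.zewski's topological method. Each is carried out directly below.

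Section \ref{sect-model} sets up the problem. Sections \ref{sect-restricted} and \ref{sect-unrestricted} treat the two payment schemes, Section \ref{sect-examples} gives examples, and Section \ref{sect-conclusion} concludes. The two proofs that concern general claims are in the Appendix. We write $I_A$ for the indicator of $A$, $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$.

\subsection{Problem Formulation}\label{sect-model}

Let $S$ be a compound Poisson process relative to a filtration satisfying the usual conditions, with rate $\lambda>0$ and claim distribution $Q$ on $[0,\infty)$. Let $g:[0,\infty)\to(0,\infty)$ be Lipschitz. A strategy is an adapted, nondecreasing, c\`adl\`ag process $D$ with $D(0-)=0$ and $\Delta D(t)\le X(t-)$. Here $X(0-)=x\ge0$ and
\[
X(t)=x+\int_0^t g(X(s))\df s-S(t)-D(t)
\]
up to the ruin time $\tau=\inf\{t\ge0:X(t)<0\}$. For $\delta>0$, put
\[
J(x,D)=\ex_x\int_{[0,\tau)}e^{-\delta t}\df D(t),\qquad V(x)=\sup_D J(x,D).
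\]
As usual, nothing is collected at the instant of ruin.

In the restricted problem we fix $0<u_0<\inf g$ and allow only $D(t)=\int_0^tu(s)\df s$ with $0\le u(s)\le u_0$. Its value function is denoted by $V_R$. The \emph{threshold strategy} at $d\ge0$ has rate $u_0I_{\{X(t)\ge d\}}$. The \emph{barrier strategy} at $b\ge0$ pays $(x-b)^+$ at time $0$ and then pays at rate $g(b)I_{\{X(t)=b\}}$.

For a function $v$ on $[0,\infty)$, extended by zero to $(-\infty,0)$, and a constant $u$, define
\[
\op_uv(x)=(g(x)-u)v'(x)-(\lambda+\delta)v(x)+\lambda\int_{[0,x]}v(x-y)\,Q(\mathrm{d}y)+u .
\]
Thus $\op_uv=\op_0v+u(1-v')$. The following verification lemma is of a standard kind and is proved in the Appendix.

\begin{lem}\label{lem-ver}
Let $v\in C^1([0,\infty))$ be nonnegative.
\begin{itemize}
\item[(a)] If $v$ is bounded and satisfies the HJB equation
\begin{equation}\label{hjb}
\max_{0\le u\le u_0}\op_uv(x)=0,\qquad x\ge0,
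\end{equation}
then $v=V_R$, and the rate $u_0I_{\{v'(X(t))\le1\}}$ is optimal in the restricted problem.
\item[(b)] Suppose that, for some $b\ge0$, we have $\op_0v=0$ and $v'\ge1$ on $[0,b]$, while $\op_0v\le0$ and $v'=1$ on $[b,\infty)$. Then $v=V$, and the barrier strategy at $b$ is optimal.
\end{itemize}
\end{lem}

\section{Restricted Payment Scheme}\label{sect-restricted}

\subsection{The HJB Equation}

We first record the result for general claims. It is proved in the Appendix and is not used afterwards.

\begin{prop}\label{prop-hjb}
The function $V_R$ is locally Lipschitz and has a right derivative $V_R'$ everywhere. With this derivative it satisfies \eqref{hjb}, and the rate $u_0I_{\{V_R'(X(t))\le1\}}$ is optimal. If $Q$ has no atom in $(0,\infty)$, then $V_R\in C^1([0,\infty))$. At any such atom $V_R$ is not differentiable.
\end{prop}

This recovers Theorem 2.2 of FVZZ, with one necessary qualification: the differentiability asserted there requires that $Q$ have no positive atoms.

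\subsection{Exponential Claims}\label{sect-exp}

From here to the end of Section \ref{sect-unrestricted}, we assume that $Q(\mathrm{d}y)=\alpha e^{-\alpha y}\df y$, that $g\in C^2([0,\infty))$, and that
\begin{equation}\label{H}
\sup_{x\ge0}\{g''(x)+\alpha g'(x)-\alpha\delta\}<0.
\end{equation}
Put
\[
m(x)=\frac{g'(x)+\alpha g(x)-\lambda-\delta}{\alpha\delta},\qquad r_0=\frac{g(0)}{\lambda+\delta}.
\]
Then \eqref{H} says that $m'\le1-\varepsilon$ for some $\varepsilon>0$.

Let $u\in\{0,u_0\}$. The operator $\mathrm{d}/\mathrm{d}x+\alpha$ sends $\int_0^xv(x-y)\alpha e^{-\alpha y}\df y$ to $\alpha v(x)$. Hence, for $v\in C^1([0,\infty))$, on any interval where $v$ is $C^2$,
\begin{equation}\label{id}
e^{-\alpha x}\big(e^{\alpha x}\op_uv\big)'=(g-u)v''+\alpha\delta\Big(m-\frac u\delta\Big)v'-\alpha\delta\Big(v-\frac u\delta\Big).
\end{equation}
So $e^{\alpha x}\op_uv$ is constant on such an interval exactly when $\psi=v-u/\delta$ solves
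\begin{equation}\label{ode}
(g-u)\psi''+\alpha\delta\Big(m-\frac u\delta\Big)\psi'-\alpha\delta\psi=0.
\end{equation}
A $C^1$ solution of $\op_0\psi=0$ is automatically $C^2$. That equation therefore has exactly one solution $\psi_1$ with $\psi_1(0)=1$, namely the solution of \eqref{ode} with $u=0$ and $\psi_1'(0)=1/r_0$.

If $\psi$ solves \eqref{ode} and $\psi'>0$, then $\rho=u/\delta+\psi/\psi'$ satisfies
\begin{equation}\label{sign}
(g-u)\frac{\psi''}{\psi'}=\alpha\delta(\rho-m),
\end{equation}
and consequently the Riccati equation
\begin{equation}\label{ric}
\rho'=1-\frac{\alpha\delta}{g-u}\Big(\rho-\frac u\delta\Big)(\rho-m).
\end{equation}
Conversely, if a solution $\rho$ of \eqref{ric} never equals $u/\delta$, then
\begin{equation}\label{back}
\psi(x)=\pm\exp\int_0^x\frac{\df y}{\rho(y)-u/\delta}
\end{equation}
solves \eqref{ode}, and $u/\delta+\psi/\psi'=\rho$.

The right side of \eqref{ric} equals $1$ on the curves $\rho=u/\delta$ and $\rho=m(x)$, and both curves have slope less than $1$. Thus \emph{a solution that meets either curve crosses it from below}.

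\begin{lem}\label{lem-psi}
\begin{itemize}
\item[(a)] The functions $\psi_1$, $\psi_1'$ and $\rho_1:=\psi_1/\psi_1'$ are positive on $[0,\infty)$.
\item[(b)] For $u=u_0$, equation \eqref{ode} has a negative, strictly increasing, concave solution $\psi_2$ on $[0,\infty)$. For any such solution, with $\rho_2:=u_0/\delta+\psi_2/\psi_2'$, we have
\[
\rho_2<m\wedge\frac{u_0}\delta,\qquad \rho_2'<1,\qquad \psi_2''<0.
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Solve \eqref{ric} with $u=0$ and $\rho(0)=r_0>0$. The solution cannot reach $0$ from above. It cannot blow up either, since the right side of \eqref{ric} is bounded above for $x$ in a bounded interval. So it is global and positive, and \eqref{back} with the plus sign gives $\psi_1$.

(b) Take $u=u_0$. Since $g'$ is bounded, there is a constant $C\ge1/\alpha$ with $\delta(m+C)\ge g$. On the line $\rho=-C$ the right side of \eqref{ric} is at most $1-g/(g-u_0)<0$. Hence a solution followed to the \emph{left} cannot leave the region
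\[
G=\{(x,\rho):x\ge0,\ -C\le\rho\le m(x)\wedge(u_0/\delta)\}.
\]
In particular, the solution through $(n,-C)$ exists on $[0,n]$ and lies in $G$. These solutions increase with $n$, because distinct solutions do not meet. Their limit $\rho$ lies in $G$ and solves \eqref{ric} on $[0,\infty)$, by bounded convergence in the integrated equation. It never touches the upper boundary of $G$, since it would then cross it. Now \eqref{back} with the minus sign gives a negative solution with positive derivative, which is concave by \eqref{sign}.

Any $\psi_2$ as in the statement has $\psi_2'>0$, being concave and strictly increasing on a half-line. So $\rho_2<u_0/\delta$, and $\rho_2\le m$ by \eqref{sign}. Again $\rho_2$ cannot touch $m$. The last two inequalities follow from \eqref{ric} and \eqref{sign}.
\end{proof}

Fix any such $\psi_2$. The next lemma produces both optimal levels.

\begin{lem}\label{lem-cross}
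Let $\gamma$ be $m$ or $\rho_2$. There is a finite $a\ge0$ such that $\rho_1<\gamma$ on $[0,a)$ and $\rho_1>\gamma$ on $(a,\infty)$. In particular, $a>0$ if and only if $r_0<\gamma(0)$, and then $a$ is the only root of $\rho_1=\gamma$.
\end{lem}

\begin{proof}
In both cases $\gamma\le m$, $\gamma'<1$, and $\gamma(x)\le x$ for large $x$. Wherever $\rho_1\le\gamma$ we have $0<\rho_1\le m$, so \eqref{ric} gives $\rho_1'\ge1>\gamma'$. Hence, once $\rho_1\ge\gamma$, we have $\rho_1>\gamma$ ever after. This must happen, since otherwise $\gamma(x)>\rho_1(x)\ge r_0+x$ for all $x$.
\end{proof}

Denote this point by $b$ when $\gamma=m$, and by $d$ when $\gamma=\rho_2$. Since $\rho_2<m$, we have $d\le b$. By \eqref{sign},
\begin{equation}\label{shape}
\psi_1''<0\ \text{ on }[0,b),\qquad \psi_1''>0\ \text{ on }(b,\infty).
\end{equation}

\begin{thm}\label{thm-threshold}
Assume exponential claims and \eqref{H}, and let $\psi_2$ be as in Lemma \ref{lem-psi}(b).
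\begin{itemize}
\item[(i)] If $\psi_2(0)/\psi_2'(0)>g(0)/(\lambda+\delta)-u_0/\delta$, then the equation
\begin{equation}\label{fit}
\frac{\psi_1(d)}{\psi_1'(d)}-\frac{\psi_2(d)}{\psi_2'(d)}=\frac{u_0}\delta
\end{equation}
has exactly one root $d>0$. The threshold strategy at $d$ is optimal in the restricted problem, and
\begin{equation}\label{VR1}
V_R(x)=\begin{cases}\psi_1(x)/\psi_1'(d),&0\le x<d,\\ u_0/\delta+\psi_2(x)/\psi_2'(d),&x\ge d.\end{cases}
\end{equation}
\item[(ii)] Otherwise it is optimal in the restricted problem to pay at rate $u_0$ until ruin, and
\begin{equation}\label{VR2}
V_R(x)=\frac{u_0}\delta+\frac{\psi_2(x)}K,\qquad K=\frac{(g(0)-u_0)\psi_2'(0)-(\lambda+\delta)\psi_2(0)}{\lambda u_0/\delta}.
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
(i) The hypothesis reads $r_0<\rho_2(0)$, and \eqref{fit} reads $\rho_1(d)=\rho_2(d)$. So Lemma \ref{lem-cross} gives the unique root. Let $v$ be the right side of \eqref{VR1}. Its two pieces have the same value and slope $1$ at $d$. Hence $v$ is $C^1$, increasing, and between $0$ and $u_0/\delta$. It is strictly concave by \eqref{shape}, $d\le b$ and $\psi_2''<0$. Thus $v'\le1$ exactly on $[d,\infty)$, and the maximum in \eqref{hjb} is attained at $u=0$ on $[0,d]$ and at $u=u_0$ on $[d,\infty)$.

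On $[0,d]$ we have $\op_0v=0$, and so $\op_{u_0}v(d)=0$ because $v'(d)=1$. By \eqref{id}, $\op_{u_0}v=0$ on $[d,\infty)$. Therefore \eqref{hjb} holds and Lemma \ref{lem-ver}(a) applies.

(ii) Now $r_0\ge\rho_2(0)$, so
\[
\frac K{\psi_2'(0)}=1+\frac{\delta(\lambda+\delta)}{\lambda u_0}\big(r_0-\rho_2(0)\big)\ge1 .
\]
Hence $v=u_0/\delta+\psi_2/K$ satisfies $0<v'\le1$, by concavity. The choice of $K$ makes $\op_{u_0}v(0)=0$, that is, $(\lambda+\delta)v(0)=(g(0)-u_0)v'(0)+u_0$. Thus $0<v<u_0/\delta$, and $\op_{u_0}v=0$ everywhere by \eqref{id}. Again \eqref{hjb} holds and Lemma \ref{lem-ver}(a) applies.
\end{proof}

\section{Unrestricted Payment Scheme}\label{sect-unrestricted}

The function $\psi_1$ and the level $b$ were constructed without reference to $u_0$. By \eqref{shape}, $b$ is the unique minimizer of $\psi_1'$ on $[0,\infty)$.

\begin{thm}\label{thm-barrier}
Assume exponential claims and \eqref{H}. Then the barrier strategy at $b$ is optimal, and
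\begin{equation}\label{V}
V(x)=\begin{cases}\psi_1(x)/\psi_1'(b),&0\le x\le b,\\ x-b+\psi_1(b)/\psi_1'(b),&x>b.\end{cases}
\end{equation}
The level $b$ is positive if
\begin{equation}\label{origin}
\alpha\lambda g(0)+(g'(0)-\lambda-\delta)(\lambda+\delta)>0.
\end{equation}
Otherwise $b=0$ and $V(x)=x+g(0)/(\lambda+\delta)$.
\end{thm}

\begin{proof}
Let $v$ be the right side of \eqref{V}. It is positive and $C^1$, and on $[0,b]$ it satisfies $\op_0v=0$ and $v'\ge1$. We have $v(b)=\rho_1(b)\ge m(b)$, and $v'=1>m'$ beyond $b$. So \eqref{id} gives
\[
e^{-\alpha x}\big(e^{\alpha x}\op_0v\big)'=\alpha\delta(m-v)\le0,\qquad x>b.
\]
Since $\op_0v(b)=0$, it follows that $\op_0v\le0$ on $[b,\infty)$, and Lemma \ref{lem-ver}(b) applies. Finally, the left side of \eqref{origin} equals $\alpha\delta(\lambda+\delta)(m(0)-r_0)$, so the last assertions follow from Lemma \ref{lem-cross}.
\end{proof}

\begin{rem}\label{rem-bounds}
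FVZZ assume \eqref{origin} in their threshold theorem. When it fails, $d=b=0$ and Theorem \ref{thm-threshold}(ii) applies. The inequality $\rho_1(x)\ge r_0+x$ on $[0,b]$ also gives the explicit bounds
\[
d\le\Big(\frac{u_0}\delta-r_0\Big)^+,\qquad b\le\frac{(m(0)-r_0)^+}{\varepsilon}.
\]
\end{rem}

\section{Examples}\label{sect-examples}

Claims remain exponential in this section.

\subsection{Cram\'er--Lundberg Model}

If $g\equiv c$, then $m$ is constant and \eqref{H} holds. For $\rho_2$ we may take a constant, the smaller root of $\alpha\delta(\rho-u_0/\delta)(\rho-m)=c-u_0$. The equation for $\rho_1$ is separable. Thus, whenever they are positive, the two levels are values of the same integral:
\[
d=\int_{r_0}^{\rho_2}\frac{c\df r}{c+\alpha\delta r(m-r)},\qquad b=\int_{r_0}^{m}\frac{c\df r}{c+\alpha\delta r(m-r)}.
\]
For $\alpha=1$, $\delta=0.1$, $c=4$, $\lambda=2$ and $u_0=3$, we find $r_0=40/21$, $m=19$ and $\rho_2=(49-\sqrt{161})/2$. This gives $d\approx6.292$ and $b\approx7.005$, in agreement with FVZZ.

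\subsection{Constant Interest}

If $g(x)=c+\kappa x$ with $c,\kappa>0$, then $m'=\kappa/\delta$, so \eqref{H} means $\kappa<\delta$. In that case the barrier is found by integrating \eqref{ric}, with $u=0$, from $r_0$ until the solution is on or above the line $m$. By Remark \ref{rem-bounds}, this happens no later than $x=\delta(m(0)-r_0)^+/(\delta-\kappa)$.

\section{Conclusions and Remarks}\label{sect-conclusion}

For exponential claims under \eqref{H}, both dividend problems are governed by the function $\rho_1$. The threshold is the point where it overtakes $\rho_2$, and the barrier is the point where it overtakes $m$. A level is zero when $\rho_1$ starts on or above the corresponding curve.

The exponential distribution enters through \eqref{id}. Other claim distributions do not in general lead to a scalar Riccati equation, and we make no assertion about the optimality of threshold or barrier strategies for them.

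\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem-ver}]
The proposed strategies are well defined. This is clear for the barrier. In (a), the speed $f=g-u_0I_{\{v'\le1\}}$ is Borel, bounded away from zero and of at most linear growth. So the path from $x$ up to the next claim is the inverse of $z\mapsto\int_x^z\mathrm{d}y/f(y)$.

Fix a strategy $D$, restricted in case (a), and let $D^c$ be its continuous part. Set
\begin{align*}
Z(t)&=e^{-\delta t}v(X(t))I_{\{t<\tau\}}+\int_{[0,t]}e^{-\delta s}I_{\{s<\tau\}}\df D(s),\\
M(t)&=\sum_{0<s\le t\wedge\tau}h(s,\Delta S(s))-\lambda\int_0^{t\wedge\tau}\!\!\int h(s,y)\,Q(\mathrm{d}y)\df s,
\end{align*}
where $h(s,y)=e^{-\delta s}[v(X(s-)-y)-v(X(s-))]$, $Z(0-)=v(x)$ and $M(0-)=0$. By Gronwall's inequality, the surplus before ruin has a deterministic bound on each bounded time interval. So $hI_{\{s\le\tau\}}$ is predictable and bounded on such intervals, and the compensated sum $M$ is a martingale with mean zero.

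For $t<\tau$, apply the chain rule for paths of finite variation, splitting each jump into the claim followed by the dividend. This gives
\begin{align*}
Z(t)-M(t)=v(x)&+\int_0^te^{-\delta s}\Big[\op_0v(X(s))\df s+\big(1-v'(X(s))\big)\df D^c(s)\Big]\\
&+\sum_{0\le s\le t}e^{-\delta s}\int_0^{\Delta D(s)}\big(1-v'(X(s)+z)\big)\df z .
\end{align*}
In (a), the sum vanishes and the bracket equals $\op_{u(s)}v(X(s))\df s\le0$. In (b), every integrand is nonpositive. At a finite $\tau$, the process $Z-M$ jumps by $-e^{-\delta\tau}v(X(\tau-)-\Delta S(\tau))\le0$, and afterwards it is constant. Hence $\ex_xZ(t)\le v(x)$ for all $t$. Since $v\ge0$, monotone convergence gives $J(x,D)\le v(x)$.

For the proposed strategies, the integral and the sum both vanish. So does the jump at $\tau$, because ruin then occurs only through a claim exceeding $X(\tau-)$. Thus $\ex_xZ(t)=v(x)$. Moreover, $v(X(t))$ is bounded before ruin, by assumption in (a) and because $X(t)\le b$ in (b). Letting $t\to\infty$ gives $J(x,D)=v(x)$.
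\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-hjb}]
Since $g>u_0$, equation \eqref{hjb} is equivalent to
\begin{equation}\label{volterra}
v'=\min\Big\{\frac wg,\frac{w-u_0}{g-u_0}\Big\},\qquad w(x)=(\lambda+\delta)v(x)-\lambda\int_{[0,x]}v(x-y)\,Q(\mathrm{d}y).
\end{equation}
The right side at $x$ is Lipschitz in $v$ for the supremum norm on $[0,x]$, uniformly in $x$. Picard iteration and Gronwall's inequality give, for each $a$, a unique solution $v_a$ of the integrated equation on $[0,\infty)$ with $v_a(0)=a$. It is locally Lipschitz and depends continuously on $a$, uniformly on compact sets. The function $w(x)+\lambda aQ([0,x])$ is continuous, so $w$ is right-continuous and \eqref{volterra} holds everywhere for the right derivative.

Fix $B>u_0/\delta$ and let $a\in[0,B]$. Suppose that $v_a$ first takes a value in $\{0,B\}$ at $x$. If that value is $0$, then $w(x)\le0$ and $v_a'(x)<0$. If it is $B$, then $w(x)\ge\delta B>u_0$ and $v_a'(x)>0$. In either case $v_a$ leaves $[0,B]$ at once. So the set of $a$ for which $0$ is reached first, and the set for which $B$ is reached first, are open in $[0,B]$. They are disjoint and contain $0$ and $B$ respectively. By connectedness some $a$ lies in neither, and then $0<v_a<B$ on $[0,\infty)$.

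The right derivative of this $v_a$ is continuous except at the positive atoms of $Q$, where it jumps because $a>0$. Under a restricted strategy, $X$ is locally Lipschitz and strictly increasing between claims, so it visits these atoms at only countably many times. The chain rule, and with it the proof of Lemma \ref{lem-ver}(a), therefore applies to $v_a$. Hence $v_a=V_R$ and the stated rate is optimal.
\end{proof}

\begin{thebibliography}{99}

\bibitem[de Finetti(1957)]{DeFi}
de Finetti, B. (1957).
Su un'impostazione alternativa della teoria collettiva del rischio.
{\em Transactions of the XVth International Congress of Actuaries}, 2:433--443.

\bibitem[Fang and Wu(2007)]{FW}
Fang, Y. and Wu, R. (2007).
Optimal dividend strategy in the compound Poisson model with constant interest.
{\em Stoch. Models}, 23(1):149--166.

\bibitem[Feng et~al.(2015)]{FVZZ}
Feng, R., Volkmer, H.~W., Zhang, S., and Zhu, C. (2015).
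Optimal dividend policies for piecewise-deterministic compound Poisson risk models.
{\em Scand. Actuar. J.}, 2015(5):423--454. Theorem numbers refer to arXiv:1106.2781.

\bibitem[Gerber and Shiu(2006)]{GS}
Gerber, H.~U. and Shiu, E.~S.~W. (2006).
On optimal dividend strategies in the compound Poisson model.
{\em N. Am. Actuar. J.}, 10(2):76--93.

\bibitem[Gu\'erin et~al.(2024)]{GMRR}
Gu\'erin, H., Mata, D., Renaud, J.-F., and Roch, A. (2024).
Optimal withdrawals in a general diffusion model with control rates subject to a state-dependent upper bound.
arXiv:2406.12067.

\bibitem[Hartman(2002)]{Hartman}
Hartman, P. (2002).
{\em Ordinary Differential Equations}. SIAM, Philadelphia.

\bibitem[Hubbard and West(1991)]{HW}
Hubbard, J.~H. and West, B.~H. (1991).
{\em Differential Equations: A Dynamical Systems Approach, Part I}. Springer, New York.

\bibitem[Kyprianou et~al.(2012)]{KLP}
Kyprianou, A.~E., Loeffen, R., and P\'erez, J.-L. (2012).
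Optimal control with absolutely continuous strategies for spectrally negative L\'evy processes.
{\em J. Appl. Probab.}, 49(1):150--166.

\bibitem[Loeffen(2008)]{Loeffen}
Loeffen, R.~L. (2008).
On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes.
{\em Ann. Appl. Probab.}, 18(5):1669--1680.

\bibitem[Marciniak and Palmowski(2016)]{MP}
Marciniak, E. and Palmowski, Z. (2016).
On the optimal dividend problem for insurance risk models with surplus-dependent premiums.
arXiv:1604.06892.

\bibitem[Miao(2026)]{Miao}
Miao, L. (2026).
When are dividend barriers optimal? A distributional characterization in renewal risk models.
arXiv:2611.00827.

\bibitem[Saarinen(2026)]{Saarinen}
Saarinen, H. (2026).
Barrier strategies in discounted and ergodic singular control problems.
arXiv:2612.36739.

\bibitem[Shreve et~al.(1984)]{SLG}
Shreve, S.~E., Lehoczky, J.~P., and Gaver, D.~P. (1984).
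Optimal consumption for general diffusions with absorbing and reflecting barriers.
{\em SIAM J. Control Optim.}, 22(1):55--75.

\end{thebibliography}

\end{document}
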